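# Two Quadratic Heads Suffice: Normalized Advantage Functions for Optimal Control Problems with Nonsmooth Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized advantage functions (NAF) make Q-learning with continuous actions tractable by taking the Q-function to be quadratic in the action. Plaksin and Martyanov proved that, for control-affine problems discretized with step $h$, such functions solve the Bellman optimality equation with uniform error $o(h)$, provided that the value function is continuously differentiable. We remove this assumption by adding one more quadratic. For every problem of their class with a continuously differentiable terminal reward, the maximum of two quadratic heads attains the error $o(h)$ at all states and actions. The number two does not depend on the accuracy, the dimensions, or the singularities of the value function, and it cannot be lowered. For convex action sets, we also prove that one head suffices if and only if the optimal initial action is unique at every interior state.

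## 1 Introduction

In reinforcement learning (RL), an agent improves its decisions using the rewards that it collects from an environment. Q-learning does this by solving the Bellman optimality equation, and each of its updates contains a maximization over actions. For continuous actions, the NAF algorithm (Gu et al., 2016) makes this step easy by using Q-functions that are concave quadratics in the action. One then needs to know when so small a family contains accurate solutions of the equation.

Plaksin & Martyanov (2022) studied this question for time discretizations of control-affine problems with quadratic action cost. Their main theorem gives a quadratic Q-function whose Bellman residual is uniformly $o(h)$, where $h$ is the time step. This is the relevant order, since residuals accumulate over $T/h$ steps. Their theorem assumes that the value function $V_*$ is continuously differentiable. This is a condition on the unknown solution, and it fails for very simple problems with polynomial data, for instance when moving left and moving right are equally good.

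We assume nothing about $V_*$. Our main result is that the maximum of **two** functions from the Plaksin–Martyanov family achieves the same residual bound whenever the terminal reward is continuously differentiable (Theorem 1). Merely continuous terminal rewards are covered after an arbitrarily small uniform perturbation, and the greedy policy remains nearly optimal (Theorem 2). For the original one-head family and convex action sets, we replace the smoothness assumption by a necessary and sufficient condition (Theorem 3). Examples show that the second head is needed and that the new condition is strictly weaker than smoothness.

## 2 Background

Consider a deterministic, undiscounted decision process with finite horizon, action set $U$, reward $\mathcal R(s,u)$, and next state $s'=s'(s,u)$. Its optimal Q-function solves the Bellman optimality equation

$$Q(s,u)=\mathcal R(s,u)+\max_{u'\in U}Q(s',u').$$

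For an arbitrary $Q$, the difference of the two sides is the *Bellman residual*. An action is *greedy* at $s$ if it maximizes $Q(s,\cdot)$.

Write $\|v\|_P^2=v^TPv$. NAF uses functions $V(s)-\|u-\mu(s)\|^2_{P(s)}$ with $P(s)$ positive definite and $\mu(s)\in U$, so that the maximum is $V(s)$. Plaksin & Martyanov (2022) showed that, when $U$ is bounded, the center of the quadratic must be allowed to leave $U$. We use their version, which is recalled in Section 4.

## 3 Problem Statement

The problem is to maximize

$$J(u(\cdot))=\sigma(x(T))-\int_0^T\ell(t,x(t),u(t))\,dt,\qquad \dot x=F(t,x,u),\quad x(0)=z\in\mathbb R^n, \tag{1}$$

over measurable controls with values in a nonempty compact set $U\subset\mathbb R^m$, where

$$F(t,x,u)=f(t,x)+g(t,x)u,\qquad \ell(t,x,u)=q(t,x)+u^Tr(t,x)u.$$

The functions $f,g,q,r$ and their first derivatives in $x$ are continuous on $[0,T]\times\mathbb R^n$. The matrix $r$ is symmetric and positive definite, $\sigma$ is continuous, and $\|F(t,x,u)\|\le c_{fg}(1+\|x\|)$ for some $c_{fg}>0$. The value function $V_*(t,x)$ is the supremum of the payoff when the process starts from $x$ at time $t$. Put

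$$R(t)=(1+\|z\|)e^{c_{fg}t}-1,\quad S(t)=\{x:\|x\|\le R(t)\},\quad S=\{(t,x):t\in[0,T],\ x\in S(t)\}.$$

For $k\in\mathbb N$, let $h=T/k$ and $t_i=ih$. The discrete problem is to maximize

$$J_k=\sigma(x_k)-h\sum_{i=0}^{k-1}\ell(t_i,x_i,u_i),\qquad x_{i+1}=x_i+hF(t_i,x_i,u_i),\quad x_0=z. \tag{2}$$

This is an RL problem with states $(t_i,x)\in S$. Continuous and discrete trajectories that start in $S$ remain in $S$. The normalized uniform residual of $Q$ is

$$E_k(Q)=\frac1h\max_{\substack{0\le i<k\\ x\in S(t_i),\ u\in U}}\Big|Q(t_i,x,u)+h\ell(t_i,x,u)-\max_{u'\in U}Q\big(t_{i+1},x+hF(t_i,x,u),u'\big)\Big|, \tag{3}$$

with the convention $Q(T,x,u)=\sigma(x)$. We write $E_k(Q;\tilde\sigma)$ when another function $\tilde\sigma$ is used in this convention.

Sum the residuals along a trajectory from $(t_j,x)\in S$. No action sequence earns more than $\max_uQ(t_j,x,u)+TE_k(Q)$, and a greedy one earns at least $\max_uQ(t_j,x,u)-TE_k(Q)$. This gives the standard estimate, valid from every state:

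$$\text{greedy payoff}\ \ge\ \text{optimal discrete payoff}-2TE_k(Q). \tag{4}$$

## 4 Quadratic Approximations of the Q-Function

The family $\mathbb Q$ of Plaksin & Martyanov (2022) consists of the functions

$$Q(t,x,u)=V(t,x)-\|u-\tilde\mu(t,x)\|^2_{P(t,x)}+\min_{u'\in U}\|u'-\tilde\mu(t,x)\|^2_{P(t,x)},\qquad t<T, \tag{5}$$

where $V,\tilde\mu,P$ are continuous and $P$ is positive definite. We call such a function a *head*. Their Theorem 1 gives $\inf_{Q\in\mathbb Q}E_k(Q)\to0$ when $V_*\in C^1$. Define

$$\mathbb Q_2=\{\max(Q_1,Q_2):Q_1,Q_2\in\mathbb Q\}.$$

This family keeps the computational advantage of NAF. The maximum over actions is $\max(V_1,V_2)$, and a greedy action is supplied by the head with the larger $V_j$.

**Theorem 1.** Let $\sigma\in C^1(\mathbb R^n)$. For every $\varepsilon>0$, there exist $W_1,W_2\in C^1(\mathbb R^{n+1})$ and $k_*$ with the following property. For every $k\ge k_*$, the heads $Q_1,Q_2$ given by (5) with

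$$V_j=W_j,\qquad P_j=hr,\qquad \tilde\mu_j=\tfrac12r^{-1}g^T\nabla_xW_j \tag{6}$$

satisfy

$$E_k\big(\max(Q_1,Q_2)\big)\le\varepsilon .$$

Moreover, $|\max(W_1,W_2)-V_*|\le\varepsilon$ on $S$.

The hypothesis concerns only the data, and it follows from $V_*\in C^1$ because $\sigma=V_*(T,\cdot)$. The set $U$ need not be convex. The bound is two-sided and holds for every action and state, including the states where $V_*$ is singular.

It is not hard to obtain such a bound with a number of heads that depends on $\varepsilon$. The substance of the proof is a procedure that replaces three heads by two with arbitrarily small loss. The obstacle is the set where all three tie. We deform the gradients on this set, keeping the error in the Hamilton–Jacobi–Bellman (HJB) equation small, until the heads can be merged in pairs.

**Theorem 2.** Let $\sigma$ be continuous. For every $\varepsilon>0$, there exists $k_*$ such that the following holds for $k\ge k_*$. There are $Q\in\mathbb Q_2$ and a continuous $\tilde\sigma$ with

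$$E_k(Q;\tilde\sigma)\le\varepsilon,\qquad \max_{S(T)}|\tilde\sigma-\sigma|\le\varepsilon. \tag{7}$$

For any pair satisfying (7), every greedy action sequence satisfies $J_k\ge\sup_{u(\cdot)}J(u(\cdot))-(2T+3)\varepsilon$.

Theorem 2 applies to the whole class (1). In particular, it covers the pendulum and Dubins car problems tested by Plaksin & Martyanov (2022), whose terminal rewards are not differentiable.

It remains to determine when the second head can be dropped. If $U$ is convex and $\sigma\in C^1$, then optimal controls exist and each has a representative that is continuous in time (see Appendix B). Their initial values are therefore well defined.

**Theorem 3.** Let $U$ be convex and $\sigma\in C^1(\mathbb R^n)$. The following are equivalent.

- (a) $\lim_{k\to\infty}\inf_{Q\in\mathbb Q}E_k(Q)=0$.
- (b) $\liminf_{k\to\infty}\inf_{Q\in\mathbb Q}E_k(Q)=0$.
- (c) For each $(t,x)\in\operatorname{int}S$, all optimal controls from $(t,x)$ have the same initial value.

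Theorems 1 and 2 are proved in Appendix A, and Theorem 3 in Appendix B.

## 5 Examples

We test the sharpness of the theorems on four analytic examples. In each, $f=0$, $q=0$, $r=I$, $U$ is the closed unit ball, and $\|z\|=1$.

Table 1: Parameters of the examples

| Example | $n=m$ | $T$ | $g$ | $\sigma(x)$ |
|---|---|---|---|---|
| 5.1 | 1 | 1 | $1$ | $2x^2$ |
| 5.2 | 2 | 1 | $I$ | $2(x_1^2+x_2^2)$ |
| 5.3 | 1 | 2 | $\max(t-1,0)$ | $3x^2$ |
| 5.4 | 1 | 1 | $1$ | $-\lvert x\rvert$ |

### 5.1 One head is not enough

Here $E_k(Q)\ge1/2$ for every $k$ and every $Q\in\mathbb Q$. Indeed, the greedy action is continuous in $x$, so the greedy endpoint $x_k$ is a continuous function of $x_0\in S(0)=[-1,1]$. It is nonpositive for $x_0=-1$ and nonnegative for $x_0=1$. Hence $x_k=0$ for some $x_0$, and the greedy payoff from this $x_0$ is at most $0$. One of the constant controls $\pm1$ earns $2(|x_0|+1)^2-1\ge1$. Now apply (4).

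### 5.2 Two heads do not approximate the exact Q-function

For $k\ge2$, the exact discrete Q-function at $t=0$, $x=0$ equals

$$2(h\|u\|+1-h)^2-(1-h)-h\|u\|^2,$$

since after the first step it is optimal to move radially outward at unit speed. It equals $1$ for $\|u\|=1$ and is at most $1-h$ for $\|u\|=1/2$.

Take $Q\in\mathbb Q_2$ and three unit vectors at mutual angles $2\pi/3$. The same head is maximal at two of them, and their midpoint has norm $1/2$. By concavity of that head, $Q$ differs from the exact Q-function by at least $h/2$ somewhere. Thus Theorem 1 cannot be obtained by approximating the exact solution to order $o(h)$.

### 5.3 One head can suffice without smoothness

The payoff from $(t,x)$ is $3(x+\int_t^2gu)^2-\int_t^2u^2$. For $t>1$, it is strictly concave in $u(\cdot)$ because $3\int_t^2g^2<1$, so the optimal control is unique. For $t\le1$, we have $g(t)=0$, so the maximum principle forces the initial value $0$. Hence condition (c) holds.

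However, for $t\le1$, the Cauchy–Schwarz inequality gives $V_*(t,0)=0$, while the controls $\pm g$ give $V_*(t,x)\ge2|x|$. Thus $V_*$ is not differentiable on $[0,1]\times\{0\}$.

### 5.4 A nonsmooth terminal reward may have to be perturbed

Suppose that $E_k(Q^{k})\to0$ along a subsequence, with $Q^k\in\mathbb Q_2$. Then $Q^k(t_{k-1},0,u)/h\to-u^2-|u|$ uniformly in $u$. Fix five points of $(0,1]$. Along a further subsequence, one head is maximal at the same three of them. Divided by $h$, this quadratic converges to $-u^2-u$ at three points, hence everywhere. At $u=-1$, its limit $0$ exceeds the required value $-2$, a contradiction. So one cannot always take $\tilde\sigma=\sigma$ in Theorem 2.

## 6 Related Works

The closest work is Plaksin & Martyanov (2022). The problem class, the family (5), the residual (3), and the formulas (6) with $V_*$ in place of $W_j$ are theirs. The behavior of Q-learning for small time steps is also studied by Tallec et al. (2019). Asadi et al. (2021) propose radial-basis Q-functions, which are easy to maximize approximately and gain expressiveness as centers are added. For controlled diffusions, Mou (2026) uses ellipticity to analyze value function approximation, and Asero et al. (2026) treat nonsmooth values through backward stochastic differential equations. Our systems are deterministic, so no smoothing by noise is available.

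Approximating a value function by a maximum or minimum of finitely many smooth functions is a known idea. It appears in max-plus methods (McEneaney, 2006), in nearly optimal patchy feedbacks (Ancona & Bressan, 2007), and in Kunisch & Vásquez-Varas (2026). There the family may grow with the accuracy. Lemma 2 below is of this known type, and it uses the observation of Barron & Jensen (1990) that, for convex Hamiltonians, one-sided differentials satisfy the equation with equality. To our knowledge, the reduction to two functions with a uniform two-sided residual bound (Lemmas 4 and 5) is new. Its analytic tool, Lemma 3, is a first-order form of the logarithmic cutoff behind the local flexibility lemma of Gromov (1986) and Bär & Hanke (2022). We prove the form that we need.

Theorem 3 is related to work on time reversibility of Hamilton–Jacobi equations (Barron et al., 1999; Misztela & Plaskacz, 2020) and to the classical link between differentiability of the value and uniqueness of optimal trajectories (Cannarsa & Sinestrari, 2004). Its necessity part is in the tradition of topological obstructions to continuous feedback (Brockett, 1983).

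## 7 Conclusion

For the class (1) with continuously differentiable terminal reward, two is the smallest number of quadratic heads that always permits a uniform Bellman residual $o(h)$. The result concerns existence. The proof uses many small scales, and it gives neither a rate in $h$ nor a guarantee that training finds these functions.

## References

- F. Ancona, A. Bressan. Nearly time optimal stabilizing patchy feedbacks. *Ann. Inst. H. Poincaré C*, 2007. arXiv:math/0512531.
- K. Asadi, N. Parikh, R. Parr, G. Konidaris, M. Littman. Deep radial-basis value functions for continuous control. *AAAI*, 2021. arXiv:2002.01883.
- M. Asero, E. Bandini, A. Cosso, L. Perelli. Continuous-time q-learning with nonsmooth value functions: a BSDE approach. arXiv:2610.20169, 2026.
- C. Bär, B. Hanke. Local flexibility for open partial differential relations. *Comm. Pure Appl. Math.*, 2022. arXiv:1809.05703.
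- M. Bardi, I. Capuzzo-Dolcetta. *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*. Birkhäuser, 1997.
- E. N. Barron, P. Cannarsa, R. Jensen, C. Sinestrari. Regularity of Hamilton–Jacobi equations when forward is backward. *Indiana Univ. Math. J.*, 1999.
- E. N. Barron, R. Jensen. Semicontinuous viscosity solutions for Hamilton–Jacobi equations with convex Hamiltonians. *Comm. PDE*, 1990.
- R. W. Brockett. Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*. Birkhäuser, 1983.
- P. Cannarsa, C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.
- F. Clarke. *Functional Analysis, Calculus of Variations and Optimal Control*. Springer, 2013.
- M. Gromov. *Partial Differential Relations*. Springer, 1986.
- S. Gu, T. Lillicrap, I. Sutskever, S. Levine. Continuous deep Q-learning with model-based acceleration. *ICML*, 2016.
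- K. Kunisch, D. Vásquez-Varas. Structure preserving approximation of semiconcave functions. arXiv:2602.07770, 2026.
- W. M. McEneaney. *Max-Plus Methods for Nonlinear Control and Estimation*. Birkhäuser, 2006.
- A. Misztela, S. Plaskacz. An initial condition reconstruction in Hamilton–Jacobi equations. arXiv:2001.00864, 2020.
- W. Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.
- A. Plaksin, S. Martyanov. Continuous deep Q-learning in optimal control problems: normalized advantage functions analysis. *NeurIPS*, 2022.
- C. Tallec, L. Blier, Y. Ollivier. Making deep Q-learning methods robust to time discretization. *ICML*, 2019.

## A Appendix

We use three standard facts (see Bardi & Capuzzo-Dolcetta, 1997).

- **(F1)** For $t<t'\le T$, we have $V_*(t,x)=\sup_{u(\cdot)}\big[V_*(t',x(t'))-\int_t^{t'}\ell\big]$.
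- **(F2)** If $\sigma\in C^1$, then $V_*$ is locally Lipschitz.
- **(F3)** If grid states in $S$ converge to $(t,x)$ as $k\to\infty$, then the lower limit of the optimal discrete payoffs from them is at least $V_*(t,x)$. This follows by approximating a control in $L^1$ by $U$-valued step controls and applying Gronwall's inequality.

Write $y=(t,x)$, and let $\nabla$ denote the gradient in $y$. For $\xi=(\xi_0,p)\in\mathbb R\times\mathbb R^n$, put

$$\mathcal H(y,p,u)=\langle p,F(y,u)\rangle-\ell(y,u),\qquad G(y,\xi)=\xi_0+\max_{u\in U}\mathcal H(y,p,u).$$

The function $G$ is continuous, and it is convex in $\xi$. The HJB equation is $G(y,\nabla W)=0$. Let $\Lambda\ge1$ bound $\|F\|$ on $S\times U$. The linear functions $\tau_0=t$ and $\tau_i=t+x_i/(2\Lambda)$, where $x_1,\dots,x_n$ are the components of $x$, form coordinates on $\mathbb R^{n+1}$. They satisfy

$$G(y,\xi+\kappa\nabla\tau_i)\ge G(y,\xi)+\kappa/2,\qquad y\in S,\quad \kappa\ge0. \tag{8}$$

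A *system* is a finite tuple $(W_1,\dots,W_N)$ of functions in $C^1(\mathbb R^{n+1})$. Its *envelope* is $W=\max_jW_j$. A member $W_j$ is *active* at $y$ if $W_j(y)=W(y)$. The system is *$\varepsilon$-admissible* on a compact set $K\subset S$ if

$$|G(y,\nabla W_j(y))|<\varepsilon\quad\text{whenever }y\in K\text{ and }W_j\text{ is active at }y.$$

By compactness, there is then a margin $\eta>0$ such that

$$y\in K,\quad W_j(y)\ge W(y)-\eta\quad\Longrightarrow\quad|G(y,\nabla W_j(y))|\le\varepsilon-\eta. \tag{9}$$

**Lemma 1.** Let a system be $\varepsilon$-admissible on $S$, with $W(T,\cdot)=\sigma$ on $S(T)$. Define heads $Q_j$ by (6), and let $Q=\max_jQ_j$. Then $E_k(Q)\le\varepsilon$ for all large $k$.

**Proof.** Completing the square gives

$$Q_j(y,u)=W_j(y)+h\Big[\mathcal H(y,\nabla_xW_j,u)-\max_{u'}\mathcal H(y,\nabla_xW_j,u')\Big].$$

For $y=(t_i,x)\in S$, put $Y_j=W_j(t_{i+1},x+hF(y,u))-h\ell(y,u)$. The Bellman residual is $\max_jQ_j-\max_jY_j$, also at the last step. Uniformly in $y$ and $u$, Taylor's formula gives

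$$Y_j=Q_j+hG(y,\nabla W_j(y))+o(h).$$

Both $Q_j$ and $Y_j$ equal $W_j(y)+O(h)$. Hence, for small $h$, both maxima are attained at indices with $W_j(y)\ge W(y)-\eta$. By (9), they differ by at most $(\varepsilon-\eta)h+o(h)$. ∎

**Lemma 2.** Let $\sigma\in C^1$ and $\varepsilon>0$. Then $V_*$ is a uniform limit on $S$ of envelopes of systems that are $\varepsilon$-admissible on $S$.

**Proof.** Extend the data to $t\in[-1,0]$ by their values at $t=0$. Let $L$ be a Lipschitz constant of $V_*$ on $D=[-1,T]\times\{\|x\|\le R(T)+1\}$. For small $\delta>0$, write $y_\delta=(t-\delta,x)$ and put

$$\phi_w(y)=V_*(w)-\frac{\|y_\delta-w\|^2}{2\delta^2},\qquad V^\delta=\max_{w\in D}\phi_w.$$

Let $y\in S$, and let $w$ attain the maximum. Comparison with the choice $y_\delta$ gives $\|w-y_\delta\|\le2L\delta^2$. Thus $V^\delta\to V_*$ uniformly on $S$, the point $w$ is interior to $D$ for small $\delta$, and $\xi=\nabla\phi_w(y)$ has norm at most $2L$. Maximality also gives

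$$V_*(w')\le V_*(w)+\langle\xi,w'-w\rangle+\frac{\|w'-w\|^2}{2\delta^2},\qquad w'\in D. \tag{10}$$

Insert (10) into (F1) on a time interval of length $s$ starting at $w$. This yields $0\le sG(w,\xi)+o(s)$, so $G(w,\xi)\ge0$. Next, fix $u\in U$, and let $w'$ be the point from which the constant control $u$ reaches $w$ in time $s$. Then $V_*(w')\ge V_*(w)-s\ell(w,u)+o(s)$, and (10) gives $\xi_0+\mathcal H(w,p,u)\le0$. Hence $G(w,\xi)=0$.

By uniform continuity, $|G(y,\xi)|<\varepsilon$ for all such pairs $(y,w)$ once $\delta$ is small. Fix such a $\delta$. By compactness of $S\times D$, for all small $\eta>0$ we have $|G(y,\nabla\phi_w(y))|<\varepsilon$ whenever $\phi_w(y)\ge V^\delta(y)-\eta$. A sufficiently fine finite net $\{w_j\}\subset D$ satisfies $\max_j\phi_{w_j}\ge V^\delta-\eta$ on $S$ and gives the required system. ∎

**Lemma 3.** Let $K\subset S$ be compact, $\zeta\in C^1(\mathbb R^{n+1};\mathbb R^2)$, and $Z=\{y\in K:\zeta(y)=0\}$. Let $M$ be a continuous function on $[0,1]\times Z$ whose values are matrices with two columns, with $M(0,\cdot)=0$. Set $M(0,y)=0$ for all $y\in K$. There exist $C^1$ matrix functions $M_\nu$ on $\mathbb R^{n+1}$, $\nu\in\mathbb N$, with the following properties.

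1. $M_\nu=0$ where $\|\zeta\|\ge1/\nu$, and $M_\nu\zeta\to0$ uniformly on $S$.
2. Every sequence $y_\nu\in K$, indexed by infinitely many $\nu$, has a subsequence along which, for some $s\in[0,1]$,
$$y_\nu\to y,\qquad M_\nu(y_\nu)\to M(s,y),\qquad D(M_\nu\zeta)(y_\nu)\to M(s,y)D\zeta(y).$$
If $y\notin Z$, then $s=0$. If $s<1$, then $\zeta(y_\nu)\neq0$ for all large $\nu$ in the subsequence.

**Proof.** By Tietze's theorem, extend $M$ continuously to $[0,1]\times S$ with $M(0,\cdot)=0$. Choose a polynomial matrix $\tilde M_\nu(s,y)$ that vanishes at $s=0$ and is within $1/\nu$ of $M$ on $[0,1]\times S$. Let $C_\nu\ge1$ bound its first derivatives there, and put $\delta=1/(\nu C_\nu)$.

Since $\int_0^\delta d\varrho/\varrho=\infty$, there is a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\delta,\infty)$, and satisfies $\varrho|\chi'(\varrho)|\le\delta$. Put

$$s_\nu(y)=\chi(\|\zeta(y)\|),\qquad M_\nu(y)=\tilde M_\nu(s_\nu(y),y).$$

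Property 1 holds because the $M_\nu$ are uniformly bounded on $S$. The difference $D(M_\nu\zeta)-M_\nu D\zeta$ vanishes where $\|\zeta\|>\delta$. On the rest of $S$, its norm is at most a constant times

$$C_\nu\big(|\chi'(\|\zeta\|)|\,\|D\zeta\|+1\big)\|\zeta\|\le C_\nu\delta(\|D\zeta\|+1)=O(1/\nu).$$

For property 2, take a subsequence along which $(s_\nu(y_\nu),y_\nu)$ converges to some $(s,y)$. ∎

In the next two proofs, claims "for large $\nu$" are proved by contradiction. We take violating points $y_\nu$ and pass to the limit $(s,y)$ of Lemma 3. Since the perturbations tend to zero uniformly, a member whose perturbation is active at the points $y_\nu$ is itself active at $y$.

For a triple $(a,b,c)$, write $\alpha,\beta,\gamma$ for $\nabla a(y),\nabla b(y),\nabla c(y)$. Define the compact set

$$B^\varepsilon_{ab}=\Big\{y\in K:\ a\text{ and }b\text{ are active at }y,\ \min_{\xi\in[\alpha,\beta]}G(y,\xi)\le-\varepsilon\Big\},$$

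and define $B^\varepsilon_{ac}$ and $B^\varepsilon_{bc}$ likewise. Suppose that the triple is $\varepsilon$-admissible and that $a,b$ are active at $y\in K\setminus B^\varepsilon_{ab}$. Then $|G(y,\cdot)|<\varepsilon$ on the whole segment $[\alpha,\beta]$, where the upper bound follows from convexity. Thus $B^\varepsilon_{ab}$ is the set where $a$ and $b$ cannot be merged by smoothing.

**Lemma 4.** Let $(a,b,c)$ be $\varepsilon$-admissible on $K$, let $O\supset B^\varepsilon_{ab}$ be open, and let $\tau=\tau_i-\mathrm{const}$. There is $\tilde b$, arbitrarily uniformly close to $b$ on $S$, such that $(a,\tilde b,c)$ is $\varepsilon$-admissible on $K$ and $B^\varepsilon_{a\tilde b}\subset O\setminus\{\tau=0\}$.

**Proof.** For $(s,y)\in[0,1]\times K$, define $\kappa(s,y)$ by

$$G(y,\beta_s)=(1-s)G(y,\beta)+sG(y,\alpha),\qquad \beta_s=(1-s)\beta+s\alpha+\kappa(s,y)\nabla\tau. \tag{11}$$

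By (8) and convexity, $\kappa$ exists, is unique, nonnegative, and continuous, and vanishes for $s=0,1$. Apply Lemma 3 to $\zeta=(a-b,\tau)$ and $M=(s,\kappa(s,y))$, and put $b_\nu=b+M_\nu\zeta$. The limit of $\nabla b_\nu(y_\nu)$ is $\beta_s$. We show that $\tilde b=b_\nu$ works for large $\nu$.

*Admissibility.* Suppose that a member is active at $y_\nu$ with $|G|\ge\varepsilon$. For $a$ or $c$, or for $b_\nu$ with $s=0$, the limit contradicts the admissibility of $(a,b,c)$. For $b_\nu$ with $s>0$, we have $\zeta(y)=0$, so both $a$ and $b$ are active at $y$. Then (11) gives $|G(y,\beta_s)|<\varepsilon$, again a contradiction.

*Location of the new set.* Let $y_\nu\in B^\varepsilon_{ab_\nu}$. Then $a,b$ are active at $y$, and $G(y,\cdot)\le-\varepsilon$ at some point of $[\alpha,\beta_s]$. This point is a point of $[\alpha,\beta]$ plus a nonnegative multiple of $\nabla\tau$. By (8), $y\in B^\varepsilon_{ab}\subset O$. Also $s<1$, because $\beta_1=\alpha$ and $G(y,\alpha)>-\varepsilon$. Hence $\zeta(y_\nu)\ne0$ for large $\nu$.

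Suppose in addition that $\tau(y_\nu)=0$. The equality $a=b_\nu$ at $y_\nu$ then reads $(1-m_\nu)(a-b)(y_\nu)=0$, where $m_\nu\to s<1$ is the first entry of $M_\nu(y_\nu)$. This gives $\zeta(y_\nu)=0$, a contradiction. ∎

**Lemma 5.** Let $(a,b,c)$ be $\varepsilon$-admissible on $K$, and let $\varepsilon'>\varepsilon$. There is a pair, $\varepsilon'$-admissible on $K$, whose envelope is arbitrarily uniformly close to $\max(a,b,c)$ on $S$. If $c>\max(a,b)$ on a compact set $K_0\subset S$, the envelope can also be made equal to $c$ on $K_0$.

**Proof.** Steps 1–3 perturb the triple, keeping it $\varepsilon$-admissible, until there are disjoint compact sets $B^1,B^2$ with

$$B^\varepsilon_{ab}=B^1\cup B^2,\qquad B^1\cap B^{\varepsilon'}_{ac}=\emptyset,\qquad B^2\cap B^{\varepsilon}_{bc}=\emptyset. \tag{12}$$

Step 4 merges the three functions into two.

*Step 1: cutting $B^\varepsilon_{ab}$ into small pieces.* The function $d(y)=\min_{[\alpha,\gamma]}G(y,\cdot)$ is continuous on $K$ and does not depend on $b$. Choose $\delta>0$ so that no open cell of the grid $\bigcup_i\{\tau_i\in\delta\mathbb Z\}$ meets both of the disjoint compact sets $\{d\le-\varepsilon'\}$ and $\{d\ge-\varepsilon\}$.

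Apply Lemma 4 successively to the finitely many grid hyperplanes that meet $K$. Each time, take $O$ to be the complement of the hyperplanes already treated. Call the resulting function $b$ again. Now $B^\varepsilon_{ab}$ lies in the union of the open cells. Let $A^2$ be its part in the cells that meet $\{d\le-\varepsilon'\}$, and let $A^1$ be the rest. These sets are disjoint and compact, and

$$d>-\varepsilon'\ \text{ on }A^1,\qquad d<-\varepsilon\ \text{ on }A^2. \tag{13}$$

*Step 2: paths of gradients at triple points.* Put $\zeta=(a-b,c-b)$, so that $Z=\{y\in K:a=b=c\}$. For $y\in K$, define a convex function on $\mathbb R^2$ by

$$\Gamma_y(v)=G\big(y,\beta+v_1(\alpha-\beta)+v_2(\gamma-\beta)\big).$$

The basis vectors $e_1,e_2$ and the origin correspond to $\alpha,\gamma$ and $\beta$. For $y\in Z$, we have $|\Gamma_y|<\varepsilon$ at these three points.

The set $Z_0=\{y\in Z\setminus A^1:d(y)<-\varepsilon\}$ is open in $Z$ and contains $A^2\cap Z$. By a partition of unity and convexity, there is a continuous map $o:Z_0\to[e_1,e_2]$ with $\Gamma_y(o(y))<-\varepsilon$. Since $o\neq e_1,e_2$, both coordinates $o_1,o_2$ are positive, and $o_1+o_2=1$. Consider the rays

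$$L_i(s,y)=\big\{o+\lambda\big((1-s)e_i-o\big):\lambda\ge0\big\},\qquad i=1,2,\quad s\in[0,1].$$

Let $O_i$ be the set of $y\in Z_0$ such that, for every $s\in[0,1]$, the function $\Gamma_y$ exceeds $\Gamma_y(o)$ somewhere on $L_i(s,y)$. It is open in $Z$ because $[0,1]$ is compact.

We claim that $O_1\cup O_2=Z_0$. Otherwise, for some $y$, we have $\Gamma_y\le\Gamma_y(o)$ on two rays $L_1(s_1,y)$ and $L_2(s_2,y)$. Here $0<s_i<1$, since $\Gamma_y>-\varepsilon$ at $e_i$ and at $0$. Put $w_i=o_i/(1-s_i)$. Then $w_1+w_2>1$ and

$$o+\sum_{i=1}^2\frac{w_i}{w_1+w_2-1}\big((1-s_i)e_i-o\big)=0.$$

So the origin lies in the convex hull of the two rays, and $\Gamma_y(0)\le\Gamma_y(o)<-\varepsilon$. This contradiction proves the claim.

Let $y\in O_i$. Along $L_i(s,y)$, the convex function $\Gamma_y$ starts below $-\varepsilon$ and tends to $+\infty$. Hence exactly one point $\pi_i(s,y)$ of this ray satisfies

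$$\Gamma_y(\pi_i(s,y))=(1-s)\Gamma_y(e_i)+s\Gamma_y(0)\in(-\varepsilon,\varepsilon). \tag{14}$$

The function $\Gamma_y$ is strictly below this level before that point and strictly above it afterward, so $\pi_i$ is continuous. By convexity, the ray parameter of $\pi_i(s,y)$ is at least $1$. Also $\pi_i(0,y)=e_i$ and $\pi_i(1,y)=0$.

Choose continuous $\theta_i:Z\to[0,1]$ with compact support in $O_i$ such that $\max(\theta_1,\theta_2)=1$ on $A^2\cap Z$. Put $\Pi_i(s,y)=\pi_i(s\theta_i(y),y)$ for $y\in O_i$, and $\Pi_i(s,y)=e_i$ for all other $y\in K$. These maps are continuous on $[0,1]\times Z$.

*Step 3: realizing the paths.* Apply Lemma 3 to $\zeta$ and the matrix $M$ with rows $\Pi_1-e_1$ and $\Pi_2-e_2$. Define $a_\nu,c_\nu$ by

$$(a_\nu-b,\ c_\nu-b)^T=(I+M_\nu)\zeta. \tag{15}$$

In the plane of Step 2, the limit gradients of $a_\nu$ and $c_\nu$ correspond to $\Pi_1=\Pi_1(s,y)$ and $\Pi_2=\Pi_2(s,y)$. Each of them is either the original gradient or has $|G|<\varepsilon$ by (14). Hence $(a_\nu,b,c_\nu)$ is $\varepsilon$-admissible for large $\nu$. We verify the three parts of (12) for this triple.

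(i) Let $y_\nu\in B^\varepsilon_{a_\nu b}$. We show that $y\in B^\varepsilon_{ab}$. Both $a$ and $b$ are active at $y$, and $\Gamma_y(v)\le-\varepsilon$ for some $v\in[0,\Pi_1]$. If $\Pi_1=e_1$, we are done. Otherwise $y\in O_1$, and the point $v'=(1-s\theta_1(y))e_1$ lies on $[o,\Pi_1]$. In the possibly degenerate triangle with vertices $0,o,\Pi_1$, the segments $[0,v']$ and $[o,v]$ intersect. By convexity, $\Gamma_y\le-\varepsilon$ on $[o,v]$. Hence $\Gamma_y\le-\varepsilon$ somewhere on $[0,e_1]$, as required.

Fix disjoint closed neighborhoods of $A^1$ and $A^2$. For large $\nu$, they cover $B^\varepsilon_{a_\nu b}$ and split it into compact sets $B^1_\nu$ and $B^2_\nu$. Limits of points of $B^i_\nu$ lie in $A^i$.

(ii) Suppose that $y_\nu\in B^1_\nu\cap B^{\varepsilon'}_{a_\nu c_\nu}$. Then $y\in A^1$, so $y\notin Z_0$ and $\Pi_i=e_i$ for $i=1,2$. In the limit, $d(y)\le-\varepsilon'$, which contradicts (13).

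(iii) Suppose that $y_\nu\in B^2_\nu\cap B^\varepsilon_{bc_\nu}$. Then $a_\nu=b=c_\nu$ at $y_\nu$, so $y\in A^2\cap Z$. There are points $v^i\in[0,\Pi_i]$ with $\Gamma_y(v^i)\le-\varepsilon$ for $i=1,2$. Since $\Gamma_y(0)>-\varepsilon$, both $\Pi_i$ are nonzero. Since $\max(\theta_1,\theta_2)(y)=1$, this forces $s<1$. Therefore $\zeta(y_\nu)\ne0$ for large $\nu$, and (15) shows that $I+M_\nu(y_\nu)$ is singular. In the limit, $\Pi_1$ and $\Pi_2$ are linearly dependent.

Now $\Pi_i=o+\lambda_i((1-s\theta_i(y))e_i-o)$ with $\lambda_i\ge1$. The linear form $v\mapsto o_2v_1-o_1v_2$ vanishes at $o$, so it is positive at $\Pi_1$ and negative at $\Pi_2$. These two vectors therefore point in opposite directions. Thus $0\in[v^1,v^2]$ and $\Gamma_y(0)\le-\varepsilon$, a contradiction.

This proves (12) for large $\nu$. Call the new triple $(a,b,c)$ again. On $K_0$, the function $c$ is unchanged and is still strictly the largest. Indeed, Step 1 changes only $b$, by an arbitrarily small amount, and Step 3 changes nothing on $K_0$ for large $\nu$ because $\zeta\neq0$ there.

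*Step 4: merging.* By (12), there are disjoint open sets $N^1\supset B^1$ and $N^2\supset B^2$ with $N^1\cap B^{\varepsilon'}_{ac}=\emptyset$ and $N^2\cap B^\varepsilon_{bc}=\emptyset$. Choose smooth functions $\psi_i$ equal to $1$ on $B^i$ and to $-1$ outside $N^i$.

We use the usual regularized maximum $\operatorname{smax}_\delta$, which is the convolution of $\max(v_1,\dots,v_N)$ with an even smooth probability density supported in $[-\delta,\delta]^N$. It satisfies $\max\le\operatorname{smax}_\delta\le\max+\delta$. Its partial derivatives are nonnegative and sum to $1$, and the $j$th one vanishes if $v_j<\max v-2\delta$. It equals $v_j$ if $v_j$ exceeds all other arguments by more than $2\delta$. For small $\eta>0$, put

$$W^+=\operatorname{smax}_{\eta^2}(a+\eta\psi_1,\ b+\eta\psi_2,\ c),\qquad W^-=\operatorname{smax}_{\eta^2}(a-\eta\psi_1,\ b-\eta\psi_2).$$

As $\eta\to0$, the envelope of this pair tends to $\max(a,b,c)$ uniformly on $S$. It equals $c$ on $K_0$ for small $\eta$.

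Suppose that $\varepsilon'$-admissibility fails along a sequence $\eta\to0$. Passing to a subsequence, we may assume that the same member $W^\pm$ is active with $|G|\ge\varepsilon'$ at points $y_\eta\to y\in K$. We may also assume that its gradients converge to some $\xi$, and that the set $\mathcal I\subset\{a,b,c\}$ of arguments with nonzero partial derivative is fixed. All members of $\mathcal I$ are active at $y$, and $\xi$ is a convex combination of their gradients.

If $a\in\mathcal I$, then at $y_\eta$,

$$a\pm\eta\psi_1\ \ge\ W^\pm-3\eta^2\ \ge\ W^\mp-3\eta^2\ \ge\ a\mp\eta\psi_1-3\eta^2.$$

Hence $\pm\psi_1(y)\ge0$. Similarly, $b\in\mathcal I$ implies $\pm\psi_2(y)\ge0$. For $W^+$, the set $\mathcal I$ cannot contain both $a$ and $b$, because $N^1\cap N^2=\emptyset$. The remaining cases are:

- $\mathcal I$ is a singleton;
- the member is $W^+$ and $\mathcal I=\{a,c\}$, so $y\in N^1$ and $y\notin B^{\varepsilon'}_{ac}$;
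- the member is $W^+$ and $\mathcal I=\{b,c\}$, so $y\in N^2$ and $y\notin B^\varepsilon_{bc}$;
- the member is $W^-$ and $\mathcal I=\{a,b\}$, so $y\notin B^1\cup B^2=B^\varepsilon_{ab}$.

In each case $|G(y,\xi)|<\varepsilon'$, a contradiction. ∎

**Proof of Theorem 1.** *Reduction to a pair.* Let $(W_1,\dots,W_N)$, $N\ge3$, be $\varepsilon$-admissible on $S$, with envelope $W$ and margin $\eta$ as in (9). The first three members form an $\varepsilon$-admissible triple on

$$K=\{y\in S:\max(W_1,W_2,W_3)(y)\ge W(y)-\eta\}.$$

Given $\varepsilon'>\varepsilon$, replace them by a pair from Lemma 5, changing their envelope on $S$ by less than $\eta$. In the new system, members of the pair can be active only on $K$. A member $W_j$ with $j\ge4$ can be active only where $W_j\ge W-\eta$. So the new system has $N-1$ members and is $\varepsilon'$-admissible on $S$.

Both $\varepsilon'-\varepsilon$ and the change of the envelope can be made arbitrarily small. Start from Lemma 2 with tolerance $\varepsilon/2$ and repeat this reduction. We conclude that, for every $\varepsilon>0$, the function $V_*$ is a uniform limit on $S$ of envelopes of $\varepsilon$-admissible pairs.

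*The terminal condition.* Choose a polynomial $\tilde H$ with $|\tilde H(x)-\max_u\mathcal H(T,x,\nabla\sigma(x),u)|<\varepsilon$ on $S(T)$. Put $\phi(t,x)=\sigma(x)+(T-t)\tilde H(x)$. For some $0<\theta<\min(1,T)$, we have $|G(y,\nabla\phi)|<\varepsilon$ on $S_\theta=S\cap\{t\ge T-\theta\}$.

Start from a point of $S_\theta$, and hold a maximizer of $\mathcal H(y,\nabla_x\phi,\cdot)$ constant on each of a sequence of sufficiently short time intervals. By uniform continuity, $\frac{d}{dt}\phi-\ell\ge-\varepsilon$ along the resulting trajectory. Integration gives $\phi\le V_*+\varepsilon(T-t)$ on $S_\theta$. Define the $C^1$ function

$$c(t,x)=\phi(t,x)-2\varepsilon(T-t)-C\max(T-\theta-t,0)^2.$$

Then $c\le V_*-\varepsilon(T-t)$ on $S_\theta$. By this bound at $t=T-\theta$ and compactness, a large $C$ gives $c<V_*-\varepsilon\theta/2$ on $S\cap\{t\le T-\theta\}$.

By the first part of the proof, after subtracting a constant, there is an $\varepsilon$-admissible pair $(a,b)$ with

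$$V_*-\varepsilon\theta/2<\max(a,b)<V_*\quad\text{on }S.$$

In the triple $(a,b,c)$, the function $c$ can be active only for $t>T-\theta$. So the triple is $3\varepsilon$-admissible on $S$, and its envelope is within $\varepsilon/2$ of $V_*$. On $K_0=\{T\}\times S(T)$, we have $c=\sigma>\max(a,b)$.

Lemma 5 now gives a $4\varepsilon$-admissible pair $(W_1,W_2)$ whose envelope equals $\sigma$ on $K_0$ and is within $\varepsilon$ of $V_*$. Carry out the construction with $\varepsilon/4$ in place of $\varepsilon$ and apply Lemma 1. ∎

**Proof of Theorem 2.** For existence, take a polynomial $\tilde\sigma$ within $\varepsilon$ of $\sigma$ on $S(T)$, and apply Theorem 1 to the problem with terminal reward $\tilde\sigma$.

Now let $(Q,\tilde\sigma)$ be any pair satisfying (7). By (4), greedy actions are $2T\varepsilon$-optimal for the discrete problem with terminal reward $\tilde\sigma$. They are therefore $(2T+2)\varepsilon$-optimal for (2). By (F3), $\max J_k\ge V_*(0,z)-\varepsilon$ for all large $k$, independently of the pair. ∎

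## B Appendix

Let $U$ be convex and $\sigma\in C^1$. Then $\mathcal H(y,p,\cdot)$ has a unique maximizer $\hat u(y,p)$ on $U$, and $\hat u$ is continuous. We use the classical existence theorem and the maximum principle for problems with free endpoint (see Clarke, 2013). An optimal control exists from every $(t,x)$ with $t<T$, and each optimal process satisfies, for almost every $s\in[t,T]$,

$$u(s)=\hat u(s,x(s),p(s)),\qquad \dot p(s)=-\nabla_x\mathcal H(s,x(s),p(s),u(s)),\qquad p(T)=\nabla\sigma(x(T)). \tag{16}$$

The first formula defines the continuous representative of the control. For initial points in $S$, the functions $x(\cdot)$ and $p(\cdot)$ are uniformly bounded and uniformly Lipschitz.

For a fixed optimal control, the payoff as a function of the initial state has gradient $p(t)$ at $x$ and touches $V_*(t,\cdot)$ from below there. Hence

$$\nabla_xV_*(t,x)=p(t)\quad\text{wherever }V_*\text{ is differentiable}. \tag{17}$$

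**Proof of Theorem 3.** The implication (a)⇒(b) is immediate.

*(b)⇒(c).* Take $Q^k\in\mathbb Q$ with $E_k(Q^k)\to0$ along a subsequence. Since $U$ is convex, the greedy action $\mu^k(t_i,x)$ is unique and continuous in $x$. Fix $(t_*,x_*)\in\operatorname{int}S$, and choose $\theta>0$ with

$$[t_*-2\theta,t_*]\times\{x:\|x-x_*\|\le2\Lambda\theta\}\subset S.$$

For $h<\theta$, let $t_j$ and $t_l$ be the last grid times not exceeding $t_*-\theta$ and $t_*$, respectively. Put $x_l=x_*$ and construct $x_{l-1},\dots,x_j$ as follows. The closed ball of radius $\Lambda h$ about $x_{i+1}$ lies within distance $\Lambda(t_l-t_i)\le2\Lambda\theta$ of $x_*$, hence in $S(t_i)$. The continuous map

$$x\mapsto x_{i+1}-hF(t_i,x,\mu^k(t_i,x))$$

sends this ball into itself. By Brouwer's theorem, it has a fixed point $x_i$.

Continuing greedily after $t_l$, we obtain a greedy trajectory from $(t_j,x_j)$ that passes through $(t_l,x_*)$. By (4), its payoff is within $o(1)$ of the discrete optimum.

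Along a further subsequence, the step controls converge weakly in $L^2$ on $[t_*-\theta,T]$ to a $U$-valued control $\bar u$, and the interpolated trajectories converge uniformly to a curve $\bar x$ with $\bar x(t_*)=x_*$. Since $F$ is affine in $u$, this curve is the trajectory of $\bar u$. The running cost is a convex quadratic in $u$ with uniformly convergent coefficients, so the payoff of $\bar u$ is at least the upper limit of the discrete payoffs. By (F3), $\bar u$ is optimal from $(t_*-\theta,\bar x(t_*-\theta))$.

Let $u$ be any optimal control from $(t_*,x_*)$. The control that follows $\bar u$ before $t_*$ and $u$ afterward is also optimal, so it has a continuous representative. Therefore $u(t_*)=\bar u(t_*)$, which does not depend on $u$.

*(c)⇒(a).* Let $\mu_*(y)$ be the common initial value at $y\in\operatorname{int}S$. This function is continuous. Indeed, if $y_\nu\to y$, then the Arzelà–Ascoli theorem and (16) give a subsequence of the corresponding optimal processes, extended constantly to earlier times, that converges uniformly. Its limit is optimal from $y$ by continuity of $V_*$, and so has initial value $\mu_*(y)$.

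At each point of $\operatorname{int}S$ where $V_*$ is differentiable, (F1) gives

$$\partial_tV_*+\mathcal H(y,\nabla_xV_*,u)\le0\quad\text{for all }u\in U,\qquad\text{with equality for }u=\mu_*(y).$$

These relations hold almost everywhere. They are affine in the bounded gradient $\nabla V_*$ and have continuous coefficients. Averaging them shows that the mollifications $V^\delta$ of $V_*$ with radius $\delta$ satisfy $G(y,\nabla V^\delta)\to0$ uniformly on compact subsets of $\operatorname{int}S$. Here $V_*$ is extended continuously to $\mathbb R^{n+1}$.

To include the boundary, put

$$\Phi_\eta(t,x)=\big(t+\eta(T-2t),\ (1-\sqrt\eta)x\big).$$

For small $\eta$, we have $\Phi_\eta(S)\subset\operatorname{int}S$. For $t\le T/2$, the new time is positive and at least $t$. For $t\ge T/2$, the radius $R$ decreases by $O(\eta)$, while the contraction gains at least $\sqrt\eta\,R(T/2)$.

Choose $\delta\le\eta$, smaller than the distance from $\Phi_\eta(S)$ to $\partial S$, such that $|G(y,\nabla V^\delta)|\le\eta$ on $\Phi_\eta(S)$. Put $W_\eta=V^\delta\circ\Phi_\eta$. The gradients are uniformly bounded and $\Phi_\eta\to\mathrm{id}$ in $C^1$ on $S$. Hence $G(y,\nabla W_\eta)\to0$ uniformly on $S$.

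By (16) and (17), $\nabla_xV_*(t,x)-\nabla\sigma(x)\to0$ as $t\to T$, uniformly over the points of differentiability in $S$. Thus $\nabla_xW_\eta(T,\cdot)\to\nabla\sigma$ uniformly on $S(T)$. Since $S(t)\subset S(T)$, for any $\varepsilon>0$ and all small $\eta$, the single function

$$W(t,x)=W_\eta(t,x)-W_\eta(T,x)+\sigma(x)$$

is $\varepsilon$-admissible on $S$. It satisfies $W(T,\cdot)=\sigma$, so Lemma 1 with $N=1$ gives (a). ∎
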